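# A Short Proof of Exponential Convergence for Disturbed Resource Allocation over Weight-Balanced Digraphs, with Explicit Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Deng and Nian proposed an internal-model algorithm for resource allocation among disturbed integrator agents. We give a short, self-contained proof that, with explicitly chosen gains, it converges globally and exponentially to the optimal allocation. The hypotheses are a strongly connected weight-balanced digraph, strongly convex costs with Lipschitz gradients, and a linear exosystem with spectrum on the imaginary axis. One Gramian supplies both the internal-model gain and the main term of the Lyapunov function. Two examples show that the gains cannot be arbitrary, even when the internal model is Hurwitz.

**Index Terms**—Resource allocation, internal model, weight-balanced digraph, dissipativity, exponential stability.

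## I. INTRODUCTION

In distributed resource allocation, agents divide a fixed resource at least total cost while communicating only with their neighbors. One-way links and persistent disturbances both make convergence harder to prove.

Without disturbances, continuous-time algorithms for weight-balanced digraphs are analyzed in [2], [3]. Disturbances are rejected by an internal model in [4], for optimal consensus, and by an observer in [5], for resource allocation over undirected graphs. Dissipativity arguments for other distributed algorithms appear in [6]–[8].

Li, Deng and Nian [1] treat directed links and disturbances together. Their Theorem 1 asserts exponential convergence of their algorithm, with the gains left to be selected in the proof. That proof is the only one we know for this algorithm. It splits three variables into average and disagreement parts, transforms the internal-model state, and tries to dominate the resulting coupling by the choice of one gain. The inequality needed for this last step has no solution (see Remark 1).

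This paper proves the theorem for the same algorithm, with no additional assumption on the costs, the digraph or the disturbances. The contributions are the following. (i) We treat an agent and its internal model as one linear system, and choose the internal-model gain so that this system satisfies an exact energy identity. (ii) We deduce convergence from three short estimates and one cross term. No orthogonal change of coordinates or separate Lyapunov function for the internal model is needed, and the gains do not depend on the Lipschitz constant. (iii) We show that neither of our two conditions on the gains can simply be dropped.

The tools are known. The shifted Gramian and its trace identity come from low-gain feedback design [9]. The cancellation of primal and dual terms is the usual passivity argument [3], [6], and the cross term is a standard device, used for instance in [1], [3], [10]. What we add is the use of the trace identity to produce a gain of exactly the form that the algorithm of [1] allows.

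Section II states the problem, Section III gives the design and the proof, and Section IV concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\otimes$ is the Kronecker product, and $\mathrm{col}$ stacks vectors. The symbols $\succ$ and $\preceq$ refer to the usual order on symmetric matrices. We write $1_N$ for the all-ones vector and put $\Pi=I_N-\frac1N1_N1_N^T$. An $N\times N$ matrix $X$ acts on $\mathbb R^{Nn}$ as $X\otimes I_n$.

## II. PRELIMINARIES AND FORMULATION

### A. Graph Theory and Convex Analysis

Consider a strongly connected digraph on $N\ge2$ nodes with weights $a_{ij}\ge0$. It is assumed to be weight-balanced, that is, $\sum_ja_{ij}=\sum_ja_{ji}$ for each $i$. Its Laplacian is defined by $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$.

Then $L1_N=L^T1_N=0$, and $L+L^T$ is the Laplacian of a connected undirected graph. Let $\hat\lambda_2>0$ be the second smallest eigenvalue of $L+L^T$, and put $\mu=\hat\lambda_2/2$. We have

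$$
L=\Pi L=L\Pi,\qquad v^TLv\ge\mu\|\Pi v\|^2\quad\text{for all }v. \tag{1}
$$

In particular, $L$ and $\Pi$ have the same kernel and the same range.

A differentiable function $g$ is $\omega$-strongly convex, with $\omega>0$, if $(v-v')^T(\nabla g(v)-\nabla g(v'))\ge\omega\|v-v'\|^2$ for all $v,v'$.

### B. Problem Formulation

Agent $i$ has state $x_i\in\mathbb R^n$, input $u_i$ and disturbance $d_i$, with

$$
\dot x_i=u_i+d_i,\qquad \dot w_i=Sw_i,\qquad d_i=Cw_i. \tag{2}
$$

All eigenvalues of the real matrix $S$ lie on the imaginary axis. In [1] they are also distinct, which we do not need.

Each agent holds a cost $f_i$ and a constant resource $b_i\in\mathbb R^n$. (In [1], the resource is also denoted by $d_i$.) With $x=\mathrm{col}(x_1,\dots,x_N)$, and other variables stacked likewise, the problem is

$$
\min_x\ f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nb_i. \tag{3}
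$$

**Assumption 1.** Each $f_i$ is differentiable and $\omega$-strongly convex, and $\nabla f_i$ is $\theta$-Lipschitz.

**Lemma 1.** *Under Assumption 1, problem (3) has a unique solution $x^*$, and there are $y^*,z^*$ with*

$$
y^*=-\nabla f(x^*),\qquad Ly^*=0,\qquad Lz^*=b-x^*. \tag{4}
$$

*Proof:* The feasible set is $b+\operatorname{range}\Pi$. By strong convexity, $f$ has a unique minimizer $x^*$ on it, and $\Pi\nabla f(x^*)=0$. Now use $\ker\Pi=\ker L$ and $\operatorname{range}\Pi=\operatorname{range}L$. ∎

## III. MAIN RESULT

Subsection III-A recalls the algorithm and constructs its internal-model gain. Subsection III-B proves convergence.

### A. Distributed Algorithm Design

Let $p(\lambda)=\lambda^s+p_1\lambda^{s-1}+\dots+p_s$ be the minimal polynomial of $S$, and set

$$
\Phi=\begin{bmatrix}0&I_{s-1}\\-p_s&-p_{s-1}\ \cdots\ -p_1\end{bmatrix},\qquad \Psi=\begin{bmatrix}1&0&\cdots&0\end{bmatrix}.
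$$

Since $p(S)=0$, each scalar component $d_{ij}$ of $d_i$ solves $p(\frac{d}{dt})d_{ij}=0$. Thus $\tau_{ij}=\mathrm{col}(d_{ij},\dot d_{ij},\dots,d_{ij}^{(s-1)})$ satisfies

$$
\dot\tau_{ij}=\Phi\tau_{ij},\qquad d_{ij}=\Psi\tau_{ij}. \tag{5}
$$

The algorithm of [1] is

$$
\begin{aligned}
u_i&=-\nabla f_i(x_i)-y_i-(I_n\otimes\Psi)\eta_i,\\
\dot y_i&=k_1\big((Lz)_i+x_i-b_i\big)-k_2(Ly)_i,\\
\dot z_i&=-\big((Lz)_i+x_i-b_i\big),\\
\dot\eta_i&=(I_n\otimes F)\eta_i+(I_n\otimes G)u_i,\qquad F=\Phi+G\Psi.
\end{aligned} \tag{6}
$$

Its design parameters are $k_1,k_2>0$ and a vector $G\in\mathbb R^s$ that makes $F$ Hurwitz. The first line is printed in [1] with $\dot x_i$ in place of $u_i$. The form above is the one that gives the closed loop [1, (8)] analyzed there.

To choose $G$, define the following, in blocks of sizes $1$ and $s$:

$$
A=\begin{bmatrix}0&-\Psi\\0&\Phi\end{bmatrix},\qquad B=\begin{bmatrix}1\\G\end{bmatrix},\qquad c=\begin{bmatrix}1\\0\end{bmatrix}.
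$$

Call $G$ *admissible* if there are $M\succ0$ and $\gamma>0$ with

$$
MB=c,\qquad A^TM+MA+\gamma M\preceq\omega cc^T. \tag{7}
$$

**Lemma 2.** *An admissible $G$ always exists, namely the one given by*

$$
\gamma=\frac{\omega}{s+1},\qquad M=\omega\int_0^\infty e^{-\gamma t}e^{-A^Tt}cc^Te^{-At}\,dt,\qquad \begin{bmatrix}1\\G\end{bmatrix}=M^{-1}c. \tag{8}
$$

*Every admissible $G$ makes $F$ Hurwitz.*

*Proof:* The real matrix $A$ has its spectrum on the imaginary axis, so the integral converges and $\operatorname{tr}A=0$. Up to sign, the rows $c^T,c^TA,\dots,c^TA^s$ are the standard basis. Hence $c^Te^{-At}\xi\equiv0$ forces $\xi=0$, and $M\succ0$. Integrating the derivative of the integrand gives

$$
A^TM+MA+\gamma M=\omega cc^T.
$$

Multiply by $M^{-1}$ and take traces to get $\gamma(s+1)=\omega\,c^TM^{-1}c$. So the first entry of $M^{-1}c$ is $1$. Therefore (8) does define $G$, and (7) holds.

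For the last claim, let $M_0\succ0$ be the lower right $s\times s$ block of any $M$ satisfying (7). For $\xi=\mathrm{col}(0,r)$ we have $c^T\xi=0$ and $A\xi+B\Psi r=\mathrm{col}(0,Fr)$. Thus (7) gives the Lyapunov inequality $2r^TM_0Fr\le-\gamma r^TM_0r$. ∎

The gain (8) depends only on $p$ and $\omega$. For constant disturbances, for example, it is $G=-\omega/4$.

### B. Convergence Analysis

Define the errors

$$
\tilde x=x-x^*,\quad \tilde y=y-y^*,\quad \tilde z=\Pi(z-z^*),\quad \tilde\eta=\eta-\tau,
$$

and let $E=\mathrm{col}(\tilde x,\tilde y,\tilde z,\tilde\eta)$.

**Theorem 1.** *Let Assumption 1 hold, let the digraph be strongly connected and weight-balanced, and let the spectrum of $S$ lie on the imaginary axis. Choose any admissible $G$, such as (8), any $k_1>0$, and any*

$$
k_2>\frac{4\|L\|^2}{\omega\hat\lambda_2^3}\,k_1. \tag{9}
$$

*Then there are $K,\nu>0$ such that every solution of (2), (6) satisfies $\|E(t)\|\le Ke^{-\nu t}\|E(0)\|$ for $t\ge0$. In particular, $x(t)$ converges exponentially to the solution of (3) from every initial state.*

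*Proof:* The closed loop is globally Lipschitz, so its solutions exist for all time. Put

$$
h=\nabla f(x)-\nabla f(x^*),\qquad v=-h-\tilde y,\qquad \xi_{ij}=\mathrm{col}(\tilde x_{ij},\tilde\eta_{ij})\in\mathbb R^{s+1}.
$$

By (4), $u_{ij}=v_{ij}-\Psi\eta_{ij}$. Hence $\dot{\tilde x}_{ij}=v_{ij}-\Psi\tilde\eta_{ij}$ and $\dot{\tilde\eta}_{ij}=\Phi\tilde\eta_{ij}+Gv_{ij}$ by (5). Together with (1) and (4), this gives

$$
\dot\xi_{ij}=A\xi_{ij}+Bv_{ij},\qquad
\dot{\tilde y}=k_1(\tilde x+L\tilde z)-k_2L\tilde y,\qquad
\dot{\tilde z}=-\Pi\tilde x-L\tilde z. \tag{10}
$$

Let $W=\sum_{i,j}\xi_{ij}^TM\xi_{ij}$. By (7) and $\tilde x^Th\ge\omega\|\tilde x\|^2$,

$$
\dot W\le-\gamma W+\omega\|\tilde x\|^2+2\tilde x^Tv\le-\gamma W-\omega\|\tilde x\|^2-2\tilde x^T\tilde y. \tag{11}
$$

By (1), completing one square in each case,

$$
\begin{aligned}
\frac{d}{dt}\frac{\|\tilde y\|^2}{k_1}&\le2\tilde x^T\tilde y+2\|L\|\,\|\Pi\tilde y\|\,\|\tilde z\|-\frac{2k_2\mu}{k_1}\|\Pi\tilde y\|^2\\
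&\le2\tilde x^T\tilde y+\frac{k_1\|L\|^2}{2k_2\mu}\|\tilde z\|^2,
\end{aligned} \tag{12}
$$

$$
\frac{d}{dt}\,\omega\mu\|\tilde z\|^2\le2\omega\mu\|\tilde x\|\,\|\tilde z\|-2\omega\mu^2\|\tilde z\|^2\le\omega\|\tilde x\|^2-\omega\mu^2\|\tilde z\|^2. \tag{13}
$$

The quadratic form $V_0=W+\|\tilde y\|^2/k_1+\omega\mu\|\tilde z\|^2$ is positive definite in $E$. Adding (11)–(13) gives

$$
\dot V_0\le-\gamma W-\Big(\omega\mu^2-\frac{k_1\|L\|^2}{2k_2\mu}\Big)\|\tilde z\|^2.
$$

Condition (9) says exactly that the bracket is positive. So $\dot V_0\le-\alpha\rho^2$ for some $\alpha>0$, where $\rho^2=\|\tilde x\|^2+\|\tilde\eta\|^2+\|\tilde z\|^2$.

A cross term supplies the missing decay in $\tilde y$. By (10) and $\|h\|\le\theta\|\tilde x\|$,

$$
\begin{aligned}
\frac{d}{dt}\,\tilde x^T\tilde y&=-\|\tilde y\|^2-\tilde y^T\big(h+(I_{Nn}\otimes\Psi)\tilde\eta+k_2L^T\tilde x\big)+k_1\tilde x^T(\tilde x+L\tilde z)\\
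&\le-\tfrac12\|\tilde y\|^2+\beta\rho^2,
\end{aligned}
$$

where $\beta=\frac12(\theta+1+k_2\|L\|)^2+k_1(1+\|L\|)$. Fix $0<\varepsilon\le\alpha/(2\beta)$ so small that $V=V_0+\varepsilon\tilde x^T\tilde y$ is still positive definite. Then

$$
\dot V\le-\frac\alpha2\rho^2-\frac\varepsilon2\|\tilde y\|^2\le-2\nu V
$$

for some $\nu>0$. Thus $V(t)\le e^{-2\nu t}V(0)$, which is the assertion. ∎

The rest of this section explains the role of the gains and is not used in the proof.

**Remark 1.** Theorem 1 covers every problem instance of [1, Theorem 1], and it loses no gains certified there. The final Lyapunov bound in [1] is negative definite only if

$$
\omega k_1-\tfrac12k_1^2-\tfrac12\theta^2-(\text{positive terms})>0.
$$

(The condition on $k_1$ is printed there with the opposite sign.) No $k_1$ achieves this, because $\omega\le\theta$. The other condition of [1], $k_2>4\|L\|^2k_1^2/\hat\lambda_2^2$, implies (9) whenever $k_1\ge1/(\omega\hat\lambda_2)$.

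The statement in [1] does not mention the gains, so one might read it as allowing every $G$ with $F$ Hurwitz, or all $k_1,k_2>0$. Both readings are false.

**Proposition 1.** *Let $n=1$, $f_i(x_i)=x_i^2/2$ and $b_i=0$, so that $x^*=0$. In each of the following cases, $F$ is Hurwitz but some solution of (2), (6) has $x(t)\not\to0$.*

*(a) $S=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and $G=\mathrm{col}(-1,-2)$, with any digraph as in Section II and any $k_1,k_2>0$.*

*(b) The digraph is the directed 5-cycle with unit weights, $S$ is as in Section II, $G$ is any vector making $F$ Hurwitz, $k_2>0$ is fixed, and $k_1$ is sufficiently large.*

*Proof:* Take $w_i(0)=0$. Let $q(\lambda)=\det(\lambda I-F)$. The rank-one determinant formula gives $1+\Psi(\lambda I-F)^{-1}G=p(\lambda)/q(\lambda)$. Let $La=\sigma a$ with $a\ne0$. By (1), either $\sigma=0$ or $\operatorname{Re}\sigma>0$. Suppose that $\lambda\neq0$ has $\operatorname{Re}\lambda\ge0$ and solves

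$$
\big(\lambda p(\lambda)+q(\lambda)\big)(\lambda+\sigma)(\lambda+k_2\sigma)+k_1\lambda q(\lambda)=0. \tag{14}
$$

Substitution shows that

$$
x=e^{\lambda t}a,\quad y=\frac{k_1\lambda x}{(\lambda+\sigma)(\lambda+k_2\sigma)},\quad z=\frac{-x}{\lambda+\sigma},\quad \eta_i=(\lambda I-F)^{-1}G\lambda x_i
$$

solves the closed loop, which is linear here. Its real or imaginary part has $x\not\to0$. It remains to find such a $\lambda$.

(a) Here $p=\lambda^2+1$, and $q=\lambda^2+\lambda+3$ is Hurwitz. For $\sigma=0$, dividing (14) by $\lambda$ gives

$$
\lambda^4+\lambda^3+(2+k_1)\lambda^2+(3+k_1)\lambda+3k_1=0.
$$

The second Hurwitz determinant is $(2+k_1)-(3+k_1)=-1$, so some root has $\operatorname{Re}\lambda\ge0$. This root is nonzero because $k_1>0$.

(b) Take $\sigma=1-e^{2\pi\mathrm i/5}$. Then $\sigma^2=-4\sin^2(\pi/5)\,e^{2\pi\mathrm i/5}$ has negative real part. Divide (14) by $k_1$. Since $q(0)\ne0$, the implicit function theorem at $(\lambda,1/k_1)=(0,0)$ gives a root $\lambda=-k_2\sigma^2/k_1+O(k_1^{-2})$. Its real part is positive for large $k_1$. ∎

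## IV. CONCLUSIONS

Under the hypotheses of [1], algorithm (6) converges globally and exponentially to the optimal allocation when $G$ is admissible and $k_2/k_1$ exceeds the threshold in (9). Such gains always exist and are explicit. The proof needs one Gramian and one quadratic Lyapunov function. Some restriction on each of $G$ and $(k_1,k_2)$ is unavoidable, although we do not claim that ours are the weakest possible.

## REFERENCES

[1] S. Li, Z. Deng, and X. Nian, "Distributed resource allocation algorithm for disturbed multi-agent systems over weight-balanced digraphs," in *Proc. 23rd Int. Symp. Mathematical Theory of Networks and Systems*, Hong Kong, 2018.

[2] Z. Deng, S. Liang, and Y. Hong, "Distributed continuous-time algorithms for resource allocation problems over weight-balanced digraphs," *IEEE Trans. Cybern.*, vol. 48, 2018.

[3] X. Nian, F. Li, and D. Liu, "Novel distributed algorithms design for nonsmooth resource allocation on weight-balanced digraphs," arXiv:2203.04783.

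[4] X. Wang, P. Yi, and Y. Hong, "Dynamic optimization for multi-agent systems with external disturbances," *Control Theory Technol.*, vol. 12, 2014.

[5] Y. Tang, "Distributed optimal steady-state regulation for high-order multi-agent systems with external disturbances," arXiv:1902.00865.

[6] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," arXiv:1609.04666.

[7] L. Su, M. Li, V. Gupta, and G. Chesi, "Distributed resource allocation over time-varying balanced digraphs with discrete-time communication," arXiv:1907.13003.

[8] W. Li, P. J. Antsaklis, and H. Lin, "Primal-dual algorithm for distributed optimization: A dissipativity-based perspective," arXiv:2602.07196.

[9] B. Zhou, G. Duan, and Z. Lin, "A parametric Lyapunov equation approach to the design of low gain feedback," *IEEE Trans. Autom. Control*, vol. 53, 2008.

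[10] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, 2019.
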